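# Sparse Intervention Protocols in Network Games: Trading Gains Against Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional-integral (PI) protocol of Chen and Monshizadeh steers a quadratic network game with $N$ agents using $2N^2$ gains. This note determines the cost of using only $p$ of them. We take unit private costs, coupling weights of modulus between a positive constant and one, and initial deviations of at most one per coordinate. For large $N$ and $2N\le p\le N^2$, every such game can be steered in finite time with $p$ nonzero gains and a peak intervention of $N^{O(N^2/p)}$. Conversely, on all but a $1/N$ fraction of weighted networks, every stabilizing PI protocol with $p\le cN^2$ nonzero gains has peak $N^{\Omega(N^2/p)}$, even if it is designed with full knowledge of the game. Here $c$ is a small constant. The same lower bound holds for the budget of the saturated protocol when its gains are polynomially bounded, which is automatic for diagonal gains.

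## I. Introduction

A regulator can influence a network game by taxing or subsidizing individual actions. When the network is known, the best static intervention can be read from its structure [2]. When it is not, the regulator can react to observed play [3] or probe the agents to recover the network [4].

Chen and Monshizadeh [1] compute a PI intervention protocol from recorded data through linear matrix inequalities (LMIs). They allow unstable best responses and enforce a budget by saturation. Their two gain matrices are dense, so the tax on each agent depends on the history of every other agent. A regulator would often prefer a rule that refers to a few agents, or only to the agent being taxed. This raises the question of how far the protocol can be thinned out.

Decentralized control theory describes when structured feedback can stabilize a plant [5] or assign its poles [6], [7], and sparse gains can be sought numerically [8]. Exponential lower bounds on control effort are known in two other situations. The first is scarce actuation, where the energy can grow exponentially with the number of states per actuator [9]. The second is an unknown plant, where every controller can suffer a transient exponential in the dimension [10]. Neither bound applies to a regulator who observes and actuates every agent and has enough data to know the game. We are not aware of an earlier bound for such a regulator in terms of the number of gains.

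In this note we show that, on typical dense networks, the smallest peak intervention attainable with $p$ gains is
$$N^{\Theta(N^2/p)},\qquad 2N\le p\le cN^2 .$$
The upper bound holds for every network. The lower bound holds with high probability for large $N$ when the link weights are independent and uniform and the coupling weights are of order one. It allows arbitrary gains for the linear protocol and polynomially bounded gains for the saturated one. Thus the protocol of [1] can always be made diagonal, but on these networks a polynomial peak requires a constant fraction of all its gains.

The lower bound builds on the Gaussian conditioning argument of [10], [11]. The new step is to follow many initial profiles at once. This makes the success probability of a fixed protocol small enough to exclude all sparse protocols simultaneously, including those tuned to the game. The count is in the spirit of matrix rigidity [12].

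Section II states the problem. Section III constructs sparse protocols, and Section IV proves the lower bound. Section V works out two Cournot examples, and Section VI concludes.

*Notation and preliminaries:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The unit box is $\{\delta:\|\delta\|\le1\}$. The operator $\operatorname{col}$ stacks its arguments, and $\operatorname{sat}_{l}^{h}$ clips each coordinate to the corresponding interval $[l_n,h_n]$. A matrix is Schur if its eigenvalues lie in the open unit disc.

## II. Problem formulation

### A. Network games and best responses

Agent $n\in\{1,\dots,N\}$ chooses $x_n\in\mathbb R$ and receives
$$U_n=-\tfrac12x_n^2+x_n\Big(w_n\sum_mP_{nm}x_m+d_n+u_n\Big).$$
Here $P_{nm}\in[0,1]$, $P_{nn}=0$, and $u_n$ is the intervention. The private cost coefficients equal one, as in the budget-constrained result of [1]. Set
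$$G=\operatorname{diag}(w_n)P,\qquad \gamma=\max\{1,\|G\|\}.$$
Simultaneous best responses give $x(k+1)=Gx(k)+d+u(k)$. A target $x^*$ is sustained by $u^*=(I-G)x^*-d$. The deviations $e=x-x^*$ and $v=u-u^*$ obey
$$e(k+1)=Ge(k)+v(k).\tag{1}$$

### B. PI protocols

The linear protocol of [1] is
$$z(k+1)=z(k)+x^*-x(k),\qquad u(k)=K_xx(k)+K_zz(k).\tag{2}$$
We call $K=[K_x\ \ K_z]$ *stabilizing* if
$$A_K=\begin{bmatrix}G+K_x&K_z\\-I&I\end{bmatrix}$$
is Schur. Since $\det(I-A_K)=\det K_z$, a stabilizing gain has at least $N$ nonzero entries and a unique equilibrium $(x^*,z^*)$. With $\delta=\operatorname{col}(e,z-z^*)$, the closed loop is $\delta(k+1)=A_K\delta(k)$ and $v=K\delta$.

The saturated protocol clips each $u_n$ in (2) to $[u_{\min},u_{\max}]$. As in [1], we assume $u_{\min}<u_n^*<u_{\max}$. Then
$$v(k)=\operatorname{sat}_l^h\big(K\delta(k)\big),\qquad l_n=u_{\min}-u_n^*,\quad h_n=u_{\max}-u_n^* .\tag{3}$$
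Its equilibrium is asymptotically stable exactly when $K$ is stabilizing. We call $u_{\max}-u_{\min}$ the *budget*.

### C. Peak intervention

The *peak* of a stabilizing gain is
$$\beta(K)=\sup_{k\ge0}\|KA_K^k\| .$$
It is the largest deviation from $u^*$ that (2) uses when $\delta(0)$ is in the unit box. If every interval $[u_n^*-\beta(K),u_n^*+\beta(K)]$ lies in $[u_{\min},u_{\max}]$, then (3) attracts the unit box without saturating.

For reference, the gain
$$K_x=-G-I,\qquad K_z=I\tag{4}$$
satisfies $A_K^2=0$ and $\beta(K)\le2\gamma+4$. It is as dense as the network.

**Problem 1.** Determine the peak, and the budget, needed to steer the unit box to the equilibrium when $K$ has at most $p$ nonzero entries.

## III. Sparse intervention protocols

The first construction ties each intervention to a small common group of agents and to at most one further agent.

**Theorem 1.** *Let $1\le s\le N$ be an integer and $L=\lfloor N/s\rfloor$. For every game there is a gain $K$ with at most $3s$ nonzero entries per row such that*
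$$A_K^{2L+2}=0,\qquad \|K\|\le(14L\gamma)^2,\qquad \beta(K)\le(14L\gamma)^{4L+4}.$$

*Proof.* In the variables $e$ and $y=K_z(z-z^*)$, the closed-loop matrix becomes
$$M_K=\begin{bmatrix}G+K_x&I\\-K_z&I\end{bmatrix},\qquad M_K\operatorname{diag}(I,K_z)=\operatorname{diag}(I,K_z)A_K .$$
If $M_K$ is nilpotent, then $\det K_z=\det(I-M_K)=1$, and $A_K$ is similar to $M_K$. It therefore suffices to design $M_K$.

Place $sL$ agents in $L$ tiers of size $s$, leaving $r<s$ agents over. For each leftover agent $n$, let column $n$ of $K_z$ be the $n$th unit vector. Choose column $n$ of $K_x$ so that column $n$ of $G+K_x$ is the negative of that vector. The leftover agents then have no effect on the tiers. Their diagonal block of $M_K$ is $\left[\begin{smallmatrix}-I&I\\-I&I\end{smallmatrix}\right]$, whose square is zero.

Let $G'$ be the principal submatrix of $G$ on the tiers. Let $J$ shift tier $i$ to tier $i+1$ and annihilate tier $L$, and let $C'$ select tier $L$. With $\alpha=6L\gamma$, choose the gains within the tiers as
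$$K_x'=-\alpha F_1C',\qquad K_z'=-\alpha^2J+\alpha^2F_2C',$$
where $F=\operatorname{col}(F_1,F_2)$ is specified below. All remaining gains are zero. In the variables $(e,y/\alpha)$, the tier block of $M_K$ is $\alpha(A-FC)$, where
$$A=A_0+\frac1\alpha\begin{bmatrix}G'&0\\0&I\end{bmatrix},\qquad A_0=\begin{bmatrix}0&I\\J&0\end{bmatrix},\qquad C=[C'\ \ 0].$$

The matrix $\operatorname{col}(CA_0^k)_{k=0}^{2L-1}$ is a permutation matrix. For $k\le2L$,
$$\|A^k-A_0^k\|\le\big(1+\tfrac1{6L}\big)^{2L}-1<0.4 .$$
Hence $O=\operatorname{col}(CA^k)_{k=0}^{2L-1}$ is invertible and $\|O^{-1}\|\le5/3$.

We now use the block form of Ackermann's formula. Let $V$ consist of the last $s$ columns of $O^{-1}$ and put $F=A^{2L}V$, so that $\|F\|<3$. By construction, $CA^kV=0$ for $k<2L-1$ and $CA^{2L-1}V=I$. Consequently,
$$(A-FC)^kV=A^kV\quad(k<2L),\qquad (A-FC)^{2L}V=0 .$$
The matrix $[V\ \ AV\ \cdots\ A^{2L-1}V]$ is invertible, because multiplying it by $O$ gives a block anti-triangular matrix with identity blocks on the anti-diagonal. Since $(A-FC)^{2L}$ annihilates all its columns, $(A-FC)^{2L}=0$. Block triangularity gives $M_K^{2L+2}=0$.

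Each row of $K$ has at most $2s+r+1\le3s$ nonzero entries. Both $\|K\|$ and $\|A_K\|$ are at most $2\gamma+3\alpha+4\alpha^2\le5\alpha^2\le(14L\gamma)^2$. The bound on $\beta(K)$ follows. ∎

At the sparse end, each intervention can be made to depend on the agent's own actions only.

**Theorem 2.** *For every game there are diagonal $K_x,K_z$ with $A_K^{2N}=0$ and $\beta(K)\le(60N^2\gamma)^{4N}$. Moreover, every stabilizing gain with diagonal $K_x,K_z$ satisfies $\|K\|\le(60N^2\gamma)^2$.*

*Proof.* Diagonal gains correspond bijectively to $N$ monic real quadratics
$$f_n(\sigma)=\sigma^2+(1-K_{x,nn})\sigma+K_{z,nn}.$$
For $\vartheta\in[0,1]$, define the monic polynomial of degree $2N$
$$\chi_\vartheta(\sigma)=\det\big(\operatorname{diag}(f_n(\sigma))-\vartheta\sigma G\big).$$
Then $\chi_1(\sigma)=\det((\sigma+1)I-A_K)$ and $\chi_0=\prod_nf_n$.

We first bound the roots of the $f_n$. Suppose that, for some $\vartheta$, all roots of $\chi_\vartheta$ have modulus at most $R$. Put $D=\max\{R,8N\gamma\}$. Among the $2N+1$ radii $R+2iD$, $1\le i\le2N+1$, there is one, say $\varrho$, that differs by at least $D$ from the modulus of every root of $\chi_0$. It satisfies $R<\varrho\le7ND$, and on $|\sigma|=\varrho$ we have
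$$|f_n(\sigma)|\ge D^2>\gamma\varrho .$$
Thus no $\chi_{\vartheta'}$ with $\vartheta'\in[0,1]$ vanishes on this circle. By the argument principle, all roots of $\chi_0$ lie inside it.

It follows that the maps $(f_1,\dots,f_N)\mapsto\chi_\vartheta$ form a proper homotopy of self-maps of $\mathbb R^{2N}$. They therefore have the same topological degree.

At $\vartheta=0$, a product of $N$ distinct irreducible real quadratics has $N!$ preimages, namely the orderings of its factors. Each preimage is regular. Indeed, if $\sum_ng_n\prod_{m\ne n}f_m=0$ with $\deg g_n\le1$, then $f_n$ divides $g_n$, so $g_n=0$. Reordering the factors permutes two-dimensional coordinate blocks, which preserves orientation. All preimages thus have the same sign, and the degree is $\pm N!$.

The map at $\vartheta=1$ is therefore onto. Choosing $\chi_1=(\sigma+1)^{2N}$ gives $A_K^{2N}=0$.

For any stabilizing diagonal gain, the root bound applies with $R=2$ and gives $\varrho\le56N^2\gamma$. Hence $\|K\|$ and $\|A_K\|$ are at most $\gamma+(1+\varrho)^2\le(60N^2\gamma)^2$. Both remaining claims follow. ∎

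*Remark 1.* Degree arguments of this kind are due to Friedland [6] for complex diagonal perturbations, and to Wang, Martin, Gilliam and Byrnes [7] for decentralized state feedback. We do not claim the existence part of Theorem 2 as new. Its role here is to supply gain bounds that are uniform over games.

*Remark 2.* The constructions need no more data than [1]. Feasibility of either LMI design there forces the recorded action increments to span $\mathbb R^N$, and differencing (1) then determines $G$. For a general known cost matrix $Q$, one applies the theorems to $Q^{-1}\operatorname{diag}(w_n)P$ and uses the gain $QK$, which has the same zero pattern.

## IV. Sparse intervention with budget constraints

We now show that the exponents above have the right order. Probabilities refer to the following model, so they are fractions of the volume of all admissible networks.

**Assumption 1.** The weights $w_n$ are deterministic, of either sign, and satisfy $\omega\le|w_n|\le1$ for a constant $\omega>0$. The entries $P_{nm}$, $n\ne m$, are independent and uniform on $[0,1]$.

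The first lemma concerns a *policy* fixed in advance, meaning a sequence of Borel maps $v(k)=\pi_k(e(0),\dots,e(k))$.

**Lemma 1.** *Let $N$ be sufficiently large and let $1\le\tau\le N/4$ be an integer. Replace $G$ in (1) by a matrix $\Gamma$ with independent standard normal entries. For a fixed policy, let $e^j$ be the trajectory from the $j$th unit vector. Then*
$$\Pr\big\{\|e^j(\tau)\|_2\le N^{\tau/4}\text{ for all }j\big\}\le N^{-N^2/160}.$$

*Proof.* Put $m=\lfloor N/(2\tau+2)\rfloor$, so that $m(\tau+1)\le N/2$ and $m\tau\ge N/8$. Interleave the first $m$ trajectories by setting $y_{km+j}=e^j(k)$ for $1\le j\le m$ and $0\le k\le\tau$. Then $y_{i+m}-\Gamma y_i$ is a function of $y_1,\dots,y_i$. Let $o_i$ be the orthonormal Gram–Schmidt vectors of this sequence, and let $\ell_i$ be the distance from $y_i$ to the span of its predecessors.

Reveal $\Gamma o_1,\Gamma o_2,\dots$ in order. Inductively, the first $i-1$ of these vectors determine $y_1,\dots,y_{i+m-1}$, which are almost surely linearly independent. In particular they determine $o_i$. Since $o_i$ is orthogonal to $o_1,\dots,o_{i-1}$, the vector $\Gamma o_i$ is conditionally standard normal. Moreover, $y_{i+m}$ equals $\ell_i\Gamma o_i$ plus a vector already determined.

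Thus $R_i=\ell_{i+m}/\ell_i$ is, conditionally, the norm of a shifted standard normal vector in dimension $n=N-(i+m-1)\ge N/2$. It is almost surely positive, which continues the induction.

Bounding the normal density by its maximum gives the conditional estimate $\Pr\{R_i\le t\}\le(3t^2/n)^{n/2}$. Integrating,
$$\mathbb E\big[R_i^{-N/4}\mid \Gamma o_1,\dots,\Gamma o_{i-1}\big]\le\frac{n}{n-N/4}\Big(\frac3n\Big)^{N/8}\le2\Big(\frac6N\Big)^{N/8}.$$
Since $\ell_1=\dots=\ell_m=1$, the ratios telescope:
$$\prod_{i=1}^{m\tau}R_i=\prod_{j=1}^m\ell_{m\tau+j}\le\prod_{j=1}^m\|e^j(\tau)\|_2 .$$
On the event in the lemma this product is at most $N^{m\tau/4}$. Markov's inequality bounds the probability by
$$\big(2\cdot6^{N/8}N^{-N/16}\big)^{m\tau}\le N^{-Nm\tau/20}\le N^{-N^2/160}.\qquad∎$$

The second lemma shows that a small budget cannot recover from a large early excursion. We use the following consequence of the Borwein–Erdélyi inequality [13]. Let $f(\zeta)=g(\zeta)/\prod_{i=1}^N(\zeta-\mu_i)$, where $g$ is a polynomial of degree at most $N$ and $|\mu_i|\ne1$. Then, for $|\zeta|=1$,
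$$|f'(\zeta)|\le\sum_{i=1}^N\frac{\big||\mu_i|^2-1\big|}{|\mu_i-\zeta|^2}\;\max_{|\xi|=1}|f(\xi)| .\tag{5}$$

**Lemma 2.** *Under Assumption 1, for sufficiently large $N$, the following holds with probability at least $1-8/(\omega N^2)$. For every $b\ge1$, every bounded solution of (1) with $\|e(0)\|\le1$ and $\sup_k\|v(k)\|\le b$ satisfies $\|e(k)\|_2\le3^kN^{10}b$ for all $k$.*

*Proof.* Fix $\zeta\in\mathbb C$ with $|\zeta|\ge2$. Let $t_n$ be the distance from row $n$ of $\zeta I-G$ to the span of the other rows. Condition on those rows, and choose a Euclidean unit vector $y$ that they annihilate. Then
$$t_n\ge\Big|\zeta y_n-w_n\sum_{m\ne n}P_{nm}y_m\Big| .$$
If $|y_m|<1/(2N)$ for all $m\ne n$, then $|y_n|\ge3/4$ and $t_n\ge1$. Otherwise some $P_{nm}$ has a coefficient of modulus at least $\omega/(2N)$. In both cases,
$$\Pr\{t_n<N^{-8}\}\le4N^{-7}/\omega .$$
If all $t_n\ge N^{-8}$, then $\|(\zeta I-G)^{-1}\|_2\le N^{8.5}$, because the columns of the inverse have lengths $1/t_n$.

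Apply this to $N^3$ equally spaced points on each of the circles of radius $2+j/N$, $0\le j\le N$. The total failure probability is at most $8/(\omega N^2)$.

One of these radii, say $\varrho$, differs by at least $1/(2N)$ from the modulus of every eigenvalue of $G$. For Euclidean unit vectors $y,y'$, apply (5) to $f(\zeta)=y^{\mathsf H}(\varrho\zeta I-G)^{-1}y'$. Each term of the sum is at most $1+12N$, so $|f'|\le13N^2\max|f|$. Every point of the unit circle is within arc length $\pi/N^3$ of the grid. For large $N$, the maximum of $|f|$ is therefore at most twice its maximum on the grid, and
$$\max_{|\zeta|=\varrho}\|(\zeta I-G)^{-1}\|_2\le N^9 .$$

For a bounded solution and $|\zeta|=\varrho$, equation (1) gives
$$\sum_{k\ge0}e(k)\zeta^{-k}=(\zeta I-G)^{-1}\Big(\zeta e(0)+\sum_{k\ge0}v(k)\zeta^{-k}\Big).$$
The right side has Euclidean norm at most $N^9\sqrt N(3+2b)\le N^{10}b$. Cauchy's estimate and $\varrho\le3$ complete the proof. ∎

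Besides PI protocols, the main result covers saturated filters with arbitrary memory,
$$v(k)=\operatorname{sat}_l^h\Big(\sum_{j=0}^kK_je(k-j)\Big).\tag{6}$$
When $z(0)=z^*$, protocol (3) is the case $K_0=K_x$ and $K_j=-K_z$ for $j\ge1$.

**Theorem 3.** *Fix $a\ge0$ and put $c=1/(2\cdot10^6(a+1))$. Under Assumption 1, for $N$ sufficiently large in terms of $a$ and $\omega$, the following statements hold with probability at least $1-1/N$. They hold simultaneously for all $d$, $x^*$, admissible $u_{\min},u_{\max}$, and integers $N\le p\le cN^2$.*

1. *Every stabilizing $K$ with at most $p$ nonzero entries has $\beta(K)\ge N^{cN^2/p}$.*
2. *If such a $K$ has entries of modulus at most $N^a$, and the saturated protocol (3) attracts the unit box, then $u_{\max}-u_{\min}\ge N^{cN^2/p}$.*
3. *If the $K_j$ are diagonal with entries of modulus at most $N^{a(j+1)}$, and (6) drives $e(k)$ to zero whenever $\|e(0)\|\le1$, then $u_{\max}-u_{\min}\ge N^{c\sqrt N}$.*

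*Proof.* Put $c_1=200c$. Consider integers $p,\tau$ with
$$p\ge N,\qquad \tau\ge200,\qquad \tau p\le c_1N^2,\tag{7}$$
where $p=N\tau$ in case 3. In particular $\tau\le N/4$. We show that, with the stated probability, no such pair admits a protocol of the given type whose peak or budget is at most $b=N^{\tau/8}$. The theorem follows by taking $\tau=\lfloor c_1N^2/p\rfloor$ in cases 1 and 2, and $\tau=\lfloor\sqrt{c_1N}\rfloor$ in case 3.

Suppose that the conclusion of Lemma 2 holds and that such a protocol exists. All its trajectories from the unit box satisfy
$$\|e(k)\|_2\le3^\tau N^{10}N^{\tau/8}\le N^{\tau/5},\qquad k\le\tau.\tag{8}$$

*Step 1: rounding.* Let $\varepsilon=N^{-(a+5)\tau}$. Round all gains and saturation limits toward zero to multiples of $\varepsilon$. Replace $G$ by $G+\Delta$, where $\Delta$ is any diagonal matrix with $\|\Delta\|\le\varepsilon$. Start the original and modified error systems from the same unit vector $e(0)$, with zero integrator deviation. We claim that the modified trajectory $\hat e$ satisfies
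$$\|\hat e(\tau)-e(\tau)\|\le N^{-\tau}.\tag{9}$$

In case 1, (8) gives $\|A_K^k\|\le1+\tau N^{\tau/5}\le N^\tau$ for $k\le\tau$. The modified closed-loop matrix $\hat A$ satisfies $\|\hat A-A_K\|\le(2N+1)\varepsilon$. Use the identity
$$\hat A^k-A_K^k=\sum_{j<k}A_K^{k-1-j}(\hat A-A_K)\hat A^j .$$
By induction on $k\le\tau$, it gives $\|\hat A^k\|\le2N^\tau$ and
$$\|\hat A^k-A_K^k\|\le2\tau(2N+1)\varepsilon N^{2\tau}\le N^{-\tau}.$$

In cases 2 and 3, write the protocol in the form (6) and put $\eta_k=\|\hat e(k)-e(k)\|$. Saturation is 1-Lipschitz in its argument and in its limits. For $k<\tau$, (8) therefore gives
$$\eta_{k+1}\le N\eta_k+\sum_{j=0}^kN^{1+a(j+1)}\eta_{k-j}+\varepsilon N^{\tau+2}.$$
Since $\eta_0=0$ and $N+2N^{1+a}+N^2\le N^{a+3}$, induction yields $\eta_k\le\varepsilon N^{\tau+(a+3)k}$. This proves (9).

Combining (8) and (9), the rounded policy satisfies
$$\|\hat e^j(\tau)\|_2\le N^{\tau/4}\quad\text{for all }j\text{ and all diagonal }\Delta\text{ with }\|\Delta\|\le\varepsilon.\tag{10}$$

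*Step 2: counting.* During its first $\tau$ rounds, a rounded policy is specified by the positions and values of at most $p$ gains, and by at most $2N$ saturation limits. There are at most $(2N^2)^p\le N^{\tau p}$ choices of positions.

Each value has modulus at most $N^{(a+1)\tau}$. In case 1 this follows from $\|K\|\le\beta(K)\le b$. Each value thus has at most $N^{(2a+7)\tau}$ possibilities. Since $p+2N\le3p$, the rounded policy belongs to a list of at most
$$N^{(6a+22)\tau p}$$
policies. This list does not depend on the game.

*Step 3: the union bound.* Fix a policy in the list. Draw the diagonal of $\Delta$ uniformly from $[-\varepsilon,\varepsilon]^N$, independently of $P$. All entries of $G+\Delta$ lie in $[-1,1]$, where the standard normal density exceeds $1/5$. The density of $G+\Delta$ is therefore at most $(5/\omega)^{N^2}\varepsilon^{-N}$ times that of $\Gamma$. By Lemma 1, the probability that $P$ satisfies (10) for this policy is at most
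$$(5/\omega)^{N^2}N^{(a+5)\tau p}N^{-N^2/160}.$$

By (7), $(7a+27)\tau p\le N^2/320$. Summing over the list, the three cases, and the at most $N^3$ pairs $(p,\tau)$ gives
$$3N^3(5/\omega)^{N^2}N^{-N^2/320}.$$
For large $N$, this quantity and the failure probability in Lemma 2 sum to at most $1/N$. ∎

The upper and lower bounds can now be compared.

**Corollary 1.** *Take $a=8$, and let $\beta_p$ be the infimum of $\beta(K)$ over stabilizing gains with at most $p$ nonzero entries. Under Assumption 1, for large $N$ and with probability at least $1-1/N$,*
$$N^{cN^2/p}\le\beta_p\le N^{144N^2/p}\qquad\text{for all }2N\le p\le cN^2 .$$
*On the same event, every stabilizing saturated PI protocol with diagonal gains that attracts the unit box has budget at least $N^{cN/2}$, whatever the size of its gains.*

*Proof.* Here $\gamma\le N$. For $p\ge3N$, apply Theorem 1 with $s=\lfloor p/(3N)\rfloor$. Then $L\le6N^2/p$ and $\beta(K)\le N^{24L}$. For $2N\le p<3N$, Theorem 2 gives $\beta(K)\le N^{16N}$. The lower bound on $\beta_p$ is part 1 of Theorem 3.

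By Theorem 2, all stabilizing diagonal gains have entries of modulus at most $N^8$. Part 2 of Theorem 3 with $p=2N$ gives the last claim. ∎

*Remark 3.* Both constructions have gains of modulus at most $N^8$, and they do not saturate when $u^*$ is at least $N^{144N^2/p}$ away from both limits. The exponent in part 2 of Theorem 3 thus has the right order for $a\ge8$ and $p\ge2N$.

*Remark 4.* Part 2 concerns the true region of attraction. By scaling, a box centered at the equilibrium and contained in that region has radius at most $(u_{\max}-u_{\min})N^{-cN^2/p}$. The same bound applies to the ellipsoids certified by [1, Thm. 2] for such gains, and a better Lyapunov function cannot remove it.

## V. Case study

Theorem 3 is asymptotic and its constants are not optimized. We illustrate diagonal protocols with two Cournot games that can be checked by hand.

First, take two identical firms with $P_{12}=P_{21}=1$ and $w_1=w_2=w=-32/15$. Choose
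$$K_x=\operatorname{diag}\big(-\tfrac{13}5,\tfrac35\big),\qquad K_z=\operatorname{diag}\big(9,\tfrac19\big).$$
In the notation of Theorem 2,
$$\chi_1(\sigma)=\big(\sigma^2+\tfrac{18}5\sigma+9\big)\big(\sigma^2+\tfrac25\sigma+\tfrac19\big)-w^2\sigma^2=(\sigma+1)^4 .$$
The linear protocol therefore reaches any target within four rounds. The two firms must receive different gains. With equal diagonal gains, the characteristic polynomial splits into two monic quadratics whose root sums differ by $2|w|>4$, so they cannot both be stable.

Next, take a directed ring, $e_n(k+1)=we_{n-1}(k)+v_n(k)$, with $w=-1.8$. Let each $v_n$ be any function of firm $n$'s own history, with $|v_n|\le b$. Compare the runs starting from plus and minus the first unit vector. By induction, the actions of firm $n$ agree before round $n-1$ and differ by $2w^{n-1}$ in that round. Since $\|e(k+1)\|\ge|w|\|e(k)\|-b$, convergence of both runs requires
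$$b\ge(|w|-1)|w|^{N-1}.$$
For $N=30$ this exceeds $2\times10^7$, whereas (4) has peak at most $7.6$.

On the ring the obstacle is delay, and the $3N$ gains of (4) remove it. On the networks of Theorem 3 every agent affects every other in one round, and no placement of $O(N)$ gains avoids a peak of $N^{\Omega(N)}$.

## VI. Conclusion

The PI intervention protocol of [1] can be reduced to $2N$ gains in every quadratic network game. On large random dense networks with coupling of order one, the least peak attainable with $2N\le p\le cN^2$ gains is $N^{\Theta(N^2/p)}$. Saturation does not change this order when the gains are polynomially bounded. It remains open whether that gain restriction can be dropped for non-diagonal saturated protocols, and whether the exponent $\sqrt N$ for per-agent filters with arbitrary memory is sharp.
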